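\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\h{\mathbf{h}}
\def\p{\mathbf{p}}
\def\bv{\mathbf{v}}
\def\B{\mathbf{B}}
\def\M{\mathbf{M}}
\def\X{\mathbf{X}}
\def\cX{\overline{\mathbf{X}}}

\begin{document}
\title[Classification with the Christoffel function]{On classification with the Christoffel function: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Lasserre's theorem that, away from the boundaries of the classes, the largest Christoffel function identifies the correct class. The proof covers both the ideal and the empirical classifier. It rests on one finite-difference identity and uses no orthogonal polynomials.
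\end{abstract}
\maketitle

\section{Introduction}

This note concerns a rule for supervised classification proposed by Lasserre \cite{L}. There are $m$ classes, which occupy disjoint bounded open sets $\X_1,\ldots,\X_m\subset\R^n$ and carry measures $\phi_1,\ldots,\phi_m$. A point is assigned to the class whose Christoffel function (CF) of degree $t$ is largest at that point. The main theorem of \cite{L} (Theorem 2.3; we use the arXiv numbering) assumes densities bounded away from zero. It asserts that for large $t$ the rule is correct at all points of a class farther than $\varepsilon$ from its boundary. By \cite[Theorem 2.4]{L}, the same holds almost surely when the CFs are computed from large enough samples. For background on the CF in data analysis, see \cite{LPP}.

\paragraph{Contribution} We prove both statements in full from the variational definition of the CF. As in \cite{L}, we compare an exponentially small upper bound for the wrong classes with a polynomially small lower bound for the right one. The proofs in \cite{L} import three results of Lasserre and Pauwels \cite{LP}, and we need none of them.

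The main change is in the lower bound. It is taken there from \cite[Lemma 6.2]{LP}, which depends on an explicit estimate for the CF of the Euclidean ball, and thus on the orthogonal polynomials of the ball. We observe instead that every polynomial $p$ of degree at most $t$, with $t\geq1$, satisfies
\begin{equation}\label{key}
|p(\x)|\,\leq\,\sum_{0<|i|\leq t}|p(\x+i\,\h)|\,,\qquad\forall\,\x,\h\in\R^n,
\end{equation}
because its difference of order $2t$ vanishes and the middle binomial coefficient is the largest. Integrating in $\h$ gives the lower bound.

For the upper bound \cite[Lemma 6.6]{LP}, a power of a quadratic replaces the Chebyshev needle polynomial, as in \cite{BHV}. This bound holds for every sample, so the empirical case requires only one further inequality between moment matrices. This removes the uniform convergence theorem \cite[Theorem 3.13]{LP} and the compactness argument that accompanies it in \cite{L}.

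\subsection{Notation, definitions and preliminary results}
We write $[m]=\{1,\ldots,m\}$, $\|\cdot\|$ for the Euclidean norm, $\lambda$ for Lebesgue measure on $\R^n$, and $V_\varepsilon$ for the volume of a ball of radius $\varepsilon$. The real polynomials of total degree at most $t$ form the space $\R[\x]_t$, and $\bv_t(\x)$ is the vector of its monomials. Below, $\phi$ is a finite Borel measure with compact support.

\paragraph{Moment matrix} Put $\M_t(\phi):=\int\bv_t\,\bv_t^T\,d\phi$. If $p\in\R[\x]_t$ has coefficient vector $\p$, then $\int p^2\,d\phi=\p^T\M_t(\phi)\,\p$. Hence $\M_t(\phi)$ is positive definite, written $\M_t(\phi)\succ0$, when the support of $\phi$ contains a ball.

\paragraph{Christoffel function} The CF of degree $t$ is
\begin{equation}\label{CF}
\Lambda^\phi_t(\x)\,:=\,\inf\Big\{\int p^2\,d\phi\;:\;p\in\R[\x]_t,\ p(\x)=1\Big\}\,.
\end{equation}
When $\M_t(\phi)\succ0$, this agrees with the other usual definition, $[\bv_t(\x)^T\M_t(\phi)^{-1}\bv_t(\x)]^{-1}$. Indeed, by Cauchy--Schwarz,
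\[p(\x)^2\,\leq\,\big(\p^T\M_t(\phi)\,\p\big)\,\big(\bv_t(\x)^T\M_t(\phi)^{-1}\bv_t(\x)\big)\,,\]
with equality when $\p$ is a multiple of $\M_t(\phi)^{-1}\bv_t(\x)$.

\subsection{Setting}
The sets $\X_1,\ldots,\X_m\subset\R^n$ are nonempty, open, bounded and pairwise disjoint, and $\X$ is their union. Their closures may meet, and their boundaries need no regularity. For $\varepsilon>0$, let
\[\X_j^\varepsilon\,:=\,\{\,\x\in\X_j\,:\,d(\x,\partial\X_j)>\varepsilon\,\}\,.\]

\begin{assumption}\label{ass}
Each $\phi_j$ is a Borel measure on $\cX_j$ of mass at most $1$. There is $c>0$ such that $\phi_j(A)\geq c\,\lambda(A)$ for all $j\in[m]$ and all Borel sets $A\subset\X_j$.
\end{assumption}

In \cite{L}, the measures come from the joint law $\mu$ of a point and its label, through $\phi_j(A)=\mu(A\times\{j\})$, and $\phi_j$ has a density at least $c$ on $\X_j$. So Assumption \ref{ass} holds, and it still holds after each $\phi_j$ is normalized to mass $1$.

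Both of our estimates have antecedents. The polynomial in the upper bound is Landau's classical kernel. Bentancur, Henrion and Velasco \cite[Theorem 1]{BHV} already use it as a simpler substitute for the needle polynomial of Kro\'o and Lubinsky \cite{KL}. Their interior bound concerns a mollified CF and does not give a lower bound on \eqref{CF}. Such lower bounds are known with the sharp order $t^{-n}$, through computations on the ball; see \cite{LP} and \cite[Theorem 4.1]{DP}. In one variable, Borwein and Erd\'elyi \cite{BE} prove an interior bound for every finite-dimensional shift-invariant space. The closest argument to ours that we know is that of Chen, Kane, Price and Song \cite[Section 5.1]{CKPS} for exponential sums. They write one value as a combination, with bounded coefficients, of values along an arithmetic progression, and then average over the step. For polynomials at an interior point, the central difference provides such coefficients at once.

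\section{Main result}
We treat the ideal classifier first and the empirical one second.

\subsection{The ideal classifier}
The classifier is
\begin{equation}\label{ideal}
\hat f_t(\x)\,:=\,\arg\max_{k\in[m]}\,\Lambda^{\phi_k}_t(\x)\,,
\end{equation}
and by $\hat f_t(\x)=j$ we mean that $j$ is the only maximizer. In \cite{L} it is first introduced as $\arg\max_k\hat\Lambda^\mu_t(\x,k)$, where
\[\hat\Lambda^\mu_t(\x,k)\,:=\,\inf\Big\{\int p^2\,d\mu\;:\;p(\x,k)=1\Big\}\]
and $p(\x,y)$ ranges over polynomials of degree at most $t$ in $\x$ and at most $m-1$ in $y$. The two forms agree by \cite[Theorem 2.2(ii)]{L}, which also has a direct proof.

\begin{proposition}
Let $\mu$ be a compactly supported probability measure on $\R^n\times[m]$, and let $\phi_k(A)=\mu(A\times\{k\})$. Then $\hat\Lambda^\mu_t(\x,k)=\Lambda^{\phi_k}_t(\x)$ for all $\x\in\R^n$ and $k\in[m]$.
\end{proposition}

\begin{proof}
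By Lagrange interpolation in $y$, the sections $p_j:=p(\cdot,j)$, $j\in[m]$, can be prescribed independently in $\R[\x]_t$. We have $\int p^2\,d\mu=\sum_j\int p_j^2\,d\phi_j$, and the only constraint is $p_k(\x)=1$. So it is optimal to take $p_j=0$ for $j\neq k$, which leaves \eqref{CF}.
\end{proof}

Given $\varepsilon>0$, put $D:=\varepsilon+\operatorname{diam}(\X)$ and $\rho:=1-\varepsilon^2/D^2$. Since $0<\rho<1$, there is an integer $t_\varepsilon\geq1$ such that
\begin{equation}\label{threshold}
\rho^{\,t-1}\,<\,\frac{c\,V_\varepsilon}{8\,t^{n+2}}\,,\qquad\forall\,t\geq t_\varepsilon\,.
\end{equation}

\begin{theorem}\label{main}
Under Assumption \ref{ass}, $\hat f_t(\x)=j$ for all $t\geq t_\varepsilon$, all $j\in[m]$ and all $\x\in\X_j^\varepsilon$.
\end{theorem}

\begin{proof}
Fix $t\geq t_\varepsilon$ and $\x\in\X_j^\varepsilon$, and let $\B$ be the open ball with center $\x$ and radius $\varepsilon$. It is connected and misses $\partial\X_j$, so $\B\subset\X_j$. Being open, it then misses $\cX_k$ for every $k\neq j$.

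\emph{The wrong classes.} Let $k\neq j$. The polynomial
\[q(\z)\,:=\,\big(1-\|\z-\x\|^2/D^2\big)^{\lfloor t/2\rfloor}\]
has degree at most $t$, and $q(\x)=1$. On $\cX_k$ we have $\varepsilon\leq\|\z-\x\|\leq D$, so $q^2\leq\rho^{\,t-1}$ there. Hence
\begin{equation}\label{upper}
\Lambda^\nu_t(\x)\,\leq\,\rho^{\,t-1}\quad\text{for every measure $\nu$ on $\cX_k$ of mass at most $1$.}
\end{equation}

\emph{The right class.} Let $p\in\R[\x]_t$ with $p(\x)=1$, and let $\h\in\R^n$. The univariate polynomial $s\mapsto p(\x+s\,\h)$ has degree less than $2t$, so its finite difference of order $2t$ is zero:
\[\sum_{i=-t}^{t}(-1)^i\binom{2t}{t+i}\,p(\x+i\,\h)\,=\,0\,.\]
Isolate the term $i=0$ and use $\binom{2t}{t+i}\leq\binom{2t}{t}$. This gives \eqref{key}, and then by Cauchy--Schwarz,
\[1\,\leq\,2t\sum_{0<|i|\leq t}p(\x+i\,\h)^2\,.\]
Integrate over the ball $\|\h\|<\varepsilon/t$, whose volume is $V_\varepsilon/t^n$. Each of the $2t$ maps $\h\mapsto\x+i\,\h$ sends this ball injectively into $\B$, with Jacobian $|i|^n\geq1$. Therefore
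\[\frac{V_\varepsilon}{t^n}\,\leq\,4t^2\int_{\B}p^2\,d\lambda\,\leq\,\frac{4t^2}{c}\int p^2\,d\phi_j\,,\]
and taking the infimum over $p$,
\begin{equation}\label{lower}
\Lambda^{\phi_j}_t(\x)\,\geq\,\frac{c\,V_\varepsilon}{4\,t^{n+2}}\,.
\end{equation}
By \eqref{threshold}, \eqref{upper} with $\nu=\phi_k$, and \eqref{lower}, we get $\Lambda^{\phi_k}_t(\x)<\Lambda^{\phi_j}_t(\x)$ for all $k\neq j$.
\end{proof}

\subsection{Application to classification from samples}
Now let each $\phi_j$ be a probability measure, and let $\x^j(1),\x^j(2),\ldots$ be i.i.d.\ with law $\phi_j$. The empirical measures and the empirical classifier are
\[\phi_{j,N}\,:=\,\frac1N\sum_{i=1}^N\delta_{\x^j(i)}\,,\qquad
\hat f^N_t(\x)\,:=\,\arg\max_{k\in[m]}\,\Lambda^{\phi_{k,N}}_t(\x)\,.\]
The spare factor $2$ between \eqref{threshold} and \eqref{lower} lets us keep the same $t_\varepsilon$.

\begin{theorem}\label{empirical}
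Under Assumption \ref{ass}, the following holds with probability $1$. For every $t\geq t_\varepsilon$ there is $N_t$ such that $\hat f^N_t(\x)=j$ for all $N\geq N_t$, all $j\in[m]$ and all $\x\in\X_j^\varepsilon$.
\end{theorem}

\begin{proof}
With probability $1$, for every $j$, all sample points of class $j$ lie in $\cX_j$ and, by the strong law of large numbers, each of the countably many moments of $\phi_{j,N}$ converges to that of $\phi_j$. Fix such a sample and $t\geq t_\varepsilon$. As $N\to\infty$,
\[\M_t(\phi_{j,N})-\tfrac12\,\M_t(\phi_j)\;\longrightarrow\;\tfrac12\,\M_t(\phi_j)\,\succ\,0\,.\]
So there is $N_t$ such that the left side is positive definite for all $N\geq N_t$ and $j\in[m]$. For these $N$ we have $\M_t(\phi_{j,N})\succ0$, and \eqref{CF} gives $\Lambda^{\phi_{j,N}}_t\geq\frac12\Lambda^{\phi_j}_t$ on all of $\R^n$. If $\x\in\X_j^\varepsilon$ and $k\neq j$, then \eqref{upper} with $\nu=\phi_{k,N}$, \eqref{threshold} and \eqref{lower} yield
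\[\Lambda^{\phi_{k,N}}_t(\x)\,\leq\,\rho^{\,t-1}\,<\,\tfrac12\,\Lambda^{\phi_j}_t(\x)\,\leq\,\Lambda^{\phi_{j,N}}_t(\x)\,.\qedhere\]
\end{proof}

\begin{remark}
The theorems of \cite{L} assert only that $t_\varepsilon$ exists, so Theorems \ref{main} and \ref{empirical} contain them. Our intermediate bounds are cruder, however. As $\varepsilon\to0$, condition \eqref{threshold} gives $t_\varepsilon=O(\varepsilon^{-2}\log(1/\varepsilon))$, whereas the estimates quoted in \cite{L} give $O(\varepsilon^{-1}\log(1/\varepsilon))$. The loss in order comes only from the choice of $q$. To avoid it, take the Chebyshev polynomial $T_r$ with $r=\lfloor t/2\rfloor$, and use
\[q(\z)\,=\,T_r\Big(\frac{D^2+\varepsilon^2-2\|\z-\x\|^2}{D^2-\varepsilon^2}\Big)\Big/\,T_r\Big(\frac{D^2+\varepsilon^2}{D^2-\varepsilon^2}\Big)\,.\]
On $\cX_k$ the numerator lies in $[-1,1]$. The denominator equals $(\sigma^r+\sigma^{-r})/2$, where $\sigma=(D-\varepsilon)/(D+\varepsilon)$. So $4\sigma^{t-1}$ may replace $\rho^{\,t-1}$ in \eqref{threshold} and \eqref{upper}, and the same proofs give $t_\varepsilon=O(\varepsilon^{-1}\log(1/\varepsilon))$.
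\end{remark}

\section{Conclusion}
The correctness of the Christoffel classifier does not depend on sharp estimates of the CF. The scores of the wrong classes decay exponentially in the degree, so any lower bound by a power of the degree suffices for the right class, and one central difference supplies such a bound. The passage to samples adds only the law of large numbers. Like the original argument, this one gives no estimate of the sample size $N_t$.

\end{document}
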